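\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\B}{B_{\max}}
\newcommand{\D}{\Delta_{\max}}
\newcommand{\Es}{E^{\mathrm{s}}}
\newcommand{\Et}{E^{\mathrm{tx}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\title{Correlated Energy Harvesting Can Reduce the Age of Information under HARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of temporal correlation in energy arrivals on the optimal average age of information (AoI) is studied for a finite-battery transmitter that harvests at most one energy unit per slot. Simulations by Ceran, G\"und\"uz and Gy\"orgy indicate that correlation increases the AoI. For two-state Markov harvesting with correlation coefficient $\rho\ge0$, the optimal AoI is proved to be non-decreasing in $\rho$ under standard automatic repeat request (ARQ) with free sensing and unit transmission cost. This does not extend to hybrid ARQ (HARQ). For every battery size and all energy costs, there are HARQ protocols with long packets for which the optimal AoI falls linearly in $1/(1-\rho)$, up to a bounded error, over any fixed range $\rho\le\rho_0<1$. The slope is determined exactly. Finally, for batteries of at least two units, no binary harvesting process can reduce the optimal AoI below one third of its value under memoryless harvesting at the same rate, even if the arrivals are known in advance. Periodic bursts show that the factor three is best possible.
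\end{abstract}

\section{Introduction}

Ambient energy tends to arrive in bursts, and a sensor with a finite battery can smooth these bursts only partly. It is therefore natural to ask how the memory of an energy harvesting (EH) process affects the age of information (AoI) when the harvesting rate is held fixed.

Optimal finite-battery policies are known for Poisson energy arrivals and instantaneous updates \cite{Bacinoglu,Arafa}, and index policies have been proposed for Markovian arrivals \cite{Sombabu}. Ceran, G\"und\"uz and Gy\"orgy \cite{CGG,CGG19} combined Markovian EH with a sensing cost and hybrid automatic repeat request (HARQ). One of their main findings, obtained by simulating a two-state EH chain, is that the AoI grows with the correlation coefficient. This is an AoI counterpart of Ross's conjecture that slower modulation of the arrivals makes a queue worse \cite{Ross}, for which both counterexamples \cite{Heyman} and positive results \cite{Chang} are known. We know of no proof or counterexample for the optimal AoI.

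Updates that need many transmissions are studied in \cite{Yates}, with preemption in \cite{Feng}, and with memoryless EH in \cite{Baknina,Banerjee}. For a unit battery, free sensing, harvesting rate $p$ and $N$ erasure-free transmissions per update, the bounds of Banerjee and Ulukus \cite{Banerjee} place the optimal AoI between $(N+0.11)/p$ and $(3N-1)/(2p)$. Preemption is known to turn variable service times into an advantage \cite{Talak,Li}, and our construction builds on this idea. In those models a preempting packet draws a new service time. Here preemption cannot shorten an energy outage.

In this paper, we determine how far the finding of \cite{CGG} extends when at most one energy unit is harvested per slot. We obtain three results.
\begin{itemize}
\item Under standard ARQ with free sensing and unit transmission cost, the optimal AoI is non-decreasing in the correlation coefficient $\rho\in[0,1)$ of a two-state chain. This holds for every battery size and error probability.
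\item Under HARQ with long packets the effect is reversed. We find the optimal AoI up to an additive constant as the packet length $N$ grows. If the AoI cap is large enough, the best correlation time $1/(1-\rho)$ has order $N$, and it saves a constant fraction of the AoI.
\item For every HARQ protocol and every battery of at least two units, memoryless EH is within a factor three of every binary EH process of the same rate. The constant cannot be improved.
\end{itemize}

Section~\ref{sec:model} describes the model. Sections~\ref{sec:arq}--\ref{sec:limit} state the three results, and Section~\ref{sec:end} lists what remains open. All proofs are in the Appendix.

\section{System Model}\label{sec:model}

We use the model of \cite{CGG}. In each slot the transmitter stays idle, senses and transmits a new update at energy cost $\Es+\Et$, or retransmits its undecoded update at cost $\Et$. A new update replaces the previous one. A packet that has already been sent $r$ times is lost with probability $g(r)\in(0,1)$, where $g$ is non-increasing and is constant for $r\ge R_{\max}$. The channel is independent of the EH process. Error-free ACK/NACK feedback is received at the end of each slot.

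The costs $\Es\ge0$ and $\Et\ge1$ and the battery capacity $\B\ge\Es+\Et$ are integers. Let $E_t\in\{0,1\}$ be the harvest and $c_t$ the energy spent in slot $t$. The battery starts empty and satisfies
\[
c_t\le B_t,\qquad B_{t+1}=\min(B_t+E_t-c_t,\B).
\]
The AoI is $\Delta_t=\min(t-U(t),\D)$, where $\D$ is a finite cap and $U(t)$ is the sensing slot of the newest update decoded before slot $t$. A packet whose age reaches $\D$ is discarded. The action in slot $t$ may depend on the whole history, including $E_t$.

The EH process is a stationary two-state Markov chain unless stated otherwise. It has rate $p\in(0,1)$ and correlation coefficient $\rho\in[0,1)$, so it moves from $0$ to $1$ and from $1$ to $0$ with probabilities
\[
\alpha=p(1-\rho),\qquad \beta=(1-p)(1-\rho),
\]
respectively. With all other parameters fixed, we study
\[
J^*(\rho)\triangleq\inf_{\pi}\ \liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[\Delta_t].
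\]
This is the optimal average cost of a finite Markov decision process (MDP). Memoryless EH corresponds to $\rho=0$.

\section{Monotonicity under Standard ARQ}\label{sec:arq}

We begin with a case in which the observation of \cite{CGG} always holds.

\begin{theorem}\label{thm:arq}
If $g$ is constant, $\Es=0$ and $\Et=1$, then $J^*(\rho)$ is non-decreasing on $[0,1)$ for all $p$, $\B$ and $\D$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:arq}.\end{proof}

The proof compares the differential costs of the two EH states. During an outage, their difference cannot decrease in expectation, whatever the transmitter does. This turns a solution of the Bellman equation for one value of $\rho$ into an upper bound for every smaller value.

\section{Reversal under HARQ}\label{sec:harq}

Next, consider a decoder that almost always needs exactly $N$ transmissions. Let $R_{\max}=N-1$, $0<\varepsilon\le N^{-2}$, and
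\begin{equation}\label{eq:g}
g(r)=\begin{cases}1-\varepsilon,& r<N-1,\\ \varepsilon,& r\ge N-1.\end{cases}
\end{equation}
Define the energy per update and a measure of burstiness by
\[
w\triangleq\Es+N\Et,\qquad V\triangleq\frac{1-p}{2p}\cdot\frac{1+\rho}{1-\rho}.
\]

\begin{theorem}\label{thm:harq}
Fix $p$, $\B$, $\Es$ and $\Et$. There is a constant $C$ such that, for the protocol \eqref{eq:g} with $N\ge\B+2$, all $\D\ge3w/p$ and all $\rho\in[0,1)$,
\begin{equation}\label{eq:two}
-3V-C\le J^*(\rho)-\frac{3w}{2p}\le -V+C+\frac{CV^2}{w}.
\end{equation}
Moreover, for each $\rho_0<1$ there is $N_0$ such that, if also $N\ge N_0$ and $\rho\le\rho_0$, then
\begin{equation}\label{eq:exact}
\Big|J^*(\rho)-\Big(\frac{3w}{2p}-V\Big)\Big|\le 2C.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:harq}.\end{proof}

The constant $C$ does not depend on $\rho_0$. It does not depend on $\D$ either, so the reversal is not caused by the cap. For the energy parameters $p=1/2$, $\Es=\Et=1$ and $\B=5$ used in \cite{CGG}, \eqref{eq:exact} reads
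\[
J^*(\rho)=3N-\frac{1+\rho}{1-\rho}+O(1).
\]
This requires long packets, and so it is consistent with the experiments in \cite{CGG}, where $R_{\max}=3$. The proof also applies to $\varepsilon=0$. Taking $\rho=0$ then shows that the upper bound of \cite{Banerjee} quoted above is tight up to a constant depending only on $p$.

The upper bound in \eqref{eq:two} is achieved by the following \emph{restart policy}. Let $t_0<t_1<\cdots$ be the slots with $E_t=1$. An attempt that starts at index $i$ uses only the units harvested in slots $t_{i+1},t_{i+2},\ldots$. It senses and transmits as soon as it has collected $\Es+\Et$ units, and retransmits whenever it has collected $\Et$ more. It is \emph{abandoned} at the first $j\le w$ with
\[
t_{i+j}-t_i>\frac{3j}{2p}.
\]
If there is no such $j$, it is \emph{complete} at $j=w$. In both cases the next attempt starts at index $i+j$. An attempt never holds more than $\Es+\Et$ units, so the policy is feasible.

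Correlation has two effects on this policy. Irregular delivery times add about $V$ to the AoI. Abandoning the attempts that meet an early outage subtracts about $2V$. The net gain continues until the bursts are comparable to a packet in length.

\begin{corollary}\label{cor:best}
Fix $p$, $\B$, $\Es$ and $\Et$. There are $\eta,c_1,c_2>0$ such that the following holds for the protocol \eqref{eq:g}, all large $N$ and all $\D\ge 8w/(p(1-p))$. Some $\rho$ satisfies $J^*(\rho)\le(1-\eta)J^*(0)$, and every such $\rho$ satisfies $c_1/N\le1-\rho\le c_2/N$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\section{The Largest Gain from Correlation}\label{sec:limit}

We now allow any $\{0,1\}$-valued process $\mathbf E=(E_t)$ with
\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[E_t]\le p.
\end{equation}
Let $J(\mathbf E)$ be the optimal average AoI, defined as before, when the whole sequence $(E_t)$ is revealed to the transmitter in advance.

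\begin{theorem}\label{thm:three}
Let $\B\ge2$. For all $g$, $\Es$, $\Et$, $\D$ and every binary process satisfying \eqref{eq:rate},
\begin{equation}\label{eq:three}
J(\mathbf E)\ge J^*(0)/3.
\end{equation}
Conversely, fix $\B$, $\Es$, $\Et$ and an integer $1/p\ge2$. For the protocol \eqref{eq:g} with $\D\ge3w/p$, there are stationary binary processes $\mathbf E_N$ of rate $p$ such that
\begin{equation}\label{eq:tight}
\liminf_{N\to\infty}\frac{J^*(0)}{J(\mathbf E_N)}\ge\frac{3}{1+2p},
\end{equation}
even without advance knowledge. Hence the constant $3$ in \eqref{eq:three} cannot be lowered.
\end{theorem}
\begin{proof}See Appendix~\ref{app:three}.\end{proof}

The condition $\B\ge2$ is automatic when sensing costs energy. The process $\mathbf E_N$ is periodic with a uniformly random phase. Each period has $w/p$ slots, of which the first $w$ supply energy. It is thus modulated by a cyclic Markov chain and is not a two-state chain.

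\section{Conclusions}\label{sec:end}

Whether correlation in binary EH increases the optimal AoI depends on the retransmission protocol. For a two-state chain, more correlation never helps under standard ARQ with free sensing and unit transmission cost, but it can help under HARQ with long packets. Over all binary processes and batteries of at least two units, the supremum of the gain is exactly a factor of three.

We have not optimized the constant $\eta$ in Corollary~\ref{cor:best}, and the largest gain for two-state chains remains open. So do monotonicity for standard ARQ with a sensing cost, and the best constant when several energy units can arrive in one slot.

\appendix

Two conventions are used in the upper bounds. First, a policy may call for retransmitting a packet that was already decoded or discarded. The transmitter then idles, simulates any feedback it needs, and counts the energy as spent. This does not increase the capped AoI.

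Second, suppose that updates are delivered in order. Let $L_k$ be the spacing between the time stamps of updates $k$ and $k+1$, and let $D_k$ be the age of update $k$ when it becomes available. While this update is the newest, the age runs from $D_k$ to $L_k+D_{k+1}-1$. If $(L_k,D_k)$ is stationary and ergodic, telescoping shows that the time average of a function $\varphi$ of the age is
\begin{equation}\label{eq:renewal}
\frac{1}{\E L_1}\,\E\sum_{j=0}^{L_1-1}\varphi(D_2+j).
\end{equation}
In every application below, $L_1$ and $D_2$ are independent. Other notation is local to each proof.

\subsection{Proof of Theorem~\ref{thm:arq}}\label{app:arq}

Let $g\equiv q$. A new update is at least as good as a retransmission, so the state reduces to $(e,b,\delta)$: the harvest, the battery level and the AoI. When $e=1$ and $b=\B$, transmitting is free, and we may require it. The battery then never overflows.

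Write $\delta^+=\min(\delta+1,\D)$. For functions on $\mathbb Z\times\{1,\ldots,\D\}$, define
\begin{align*}
Sf(b,\delta)&=qf(b-1,\delta)+(1-q)f(b-1,1),\\
Af(b,\delta)&=f(b,\delta^+),\qquad Hf(b,\delta)=f(b+1,\delta),
\end{align*}
and $Mf=\min(f,Sf)$. Consider the convex cones
\begin{align*}
\cC&=\{u: u-Su\text{ is non-decreasing in }\delta\},\\
\cK&=\{f: f\text{ is non-decreasing in }\delta,\ Sf\ge f\}.
\end{align*}
Both are invariant under $H$. They are also invariant under $A$, because $SAf-ASf$ depends only on $b$, and is non-negative when $f$ is non-decreasing in $\delta$. A function of $b$ alone lies in $\cC$, and it lies in $\cK$ if it is non-increasing.

\begin{lemma}\label{lem:cone}
If $u,v\in\cC$ and $u-v\in\cK$, then $Mu,Mv\in\cC$ and $Mu-Mv\in\cK$.
\end{lemma}
\begin{proof}
With $a=u-Su$, we have $Mu-SMu=\min(a,0)+S\max(a,0)$, which is non-decreasing in $\delta$. The same holds for $v$. Let $f=u-v$ and $F=Mu-Mv$. Since $(v-Sv)-a=Sf-f\ge0$,
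\[
F=\min\{f+\max(v-Sv,0),\,Sf\}.
\]
Thus $F$ is non-decreasing in $\delta$ and $f\le F\le Sf$. It follows that $SF\ge Sf\ge F$.
\end{proof}

To avoid boundary cases, allow all $b\in\mathbb Z$ and replace the battery constraints by a penalty of weight $\Lambda>0$. Value iteration with discount factor $\lambda<1$ starts from $h^0_e=0$ and reads
\begin{align*}
h^{n+1}_e&=\delta+AMu_e,\\
u_e&=\lambda H^e\bar h^n_e+\Lambda\big[(-b)^++(b+e-\B)^+\big].
\end{align*}
Here a bar denotes the expectation over the next EH state, given $e$. We claim that, for all $n$,
\begin{equation}\label{eq:ind}
h^n_e\in\cC,\qquad h^n_e-Hh^n_e\in\cK,\qquad h^n_0-h^n_1\in\cK.
\end{equation}
This is clear for $n=0$. If it holds for $n$, then $u_e\in\cC$. Also $u_e-Hu_e\in\cK$, because the penalty is convex in $b$. Since $\rho\ge0$,
\begin{align*}
u_0-u_1={}&\lambda\rho(h^n_0-h^n_1)+\lambda(\bar h^n_1-H\bar h^n_1)\\
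&-\Lambda\mathbf 1[b\ge\B]
\end{align*}
lies in $\cK$ as well. Applying Lemma~\ref{lem:cone} to $(u_e,Hu_e)$ and $(u_0,u_1)$ proves \eqref{eq:ind} for $n+1$.

Let $\Lambda\to\infty$ and then $n\to\infty$. On $0\le b\le\B$, the iterates converge to the discounted values of the original MDP. Their differences between states are bounded uniformly in $\lambda$. Indeed, the transmitter can wait a bounded expected time for a full battery and a prescribed EH state, and then imitate the policy of another initial state. After $\D$ more slots the two AoI values agree.

Along a subsequence $\lambda\to1$, we therefore obtain a solution of
\[
h_e+J^*(\rho)=\delta+\mathcal T_e\bar h_e.
\]
Here $\mathcal T_e f$ is the minimum, over feasible actions, of the expectation of $f$ at the next battery level and AoI. By \eqref{eq:ind}, $G=h_0-h_1$ satisfies $AG\ge G$, and $ASG\ge G$ for $b\ge1$. Thus, when $e=0$, neither action decreases $G$ in expectation.

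Take $0\le\rho'<\rho$ and $\gamma=(1-\rho)/(1-\rho')<1$. Put $f_1=h_1$ and $f_0=h_0-(1-\gamma)G$. Since $f_0-f_1=\gamma G$, averaging $f$ under the chain with coefficient $\rho'$ gives
\begin{align*}
\bar f_1&=h_1+\beta G=\bar h_1,\\
\bar f_0&=f_0-\alpha G=\bar h_0-(1-\gamma)G,
\end{align*}
where $\alpha,\beta,\bar h$ still refer to $\rho$. Hence $\delta+\mathcal T_e\bar f_e\le f_e+J^*(\rho)$ for both $e$. Summing this inequality along the trajectory of the minimizing policy gives $J^*(\rho')\le J^*(\rho)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:harq}}\label{app:harq}

Constants in $O(\cdot)$ depend only on $p,\B,\Es,\Et$. The spacings $t_i-t_{i-1}$ are independent copies of a variable $T$ with $\Pr(T=1)=1-\beta$ and $\Pr(T=k+1)=\beta\alpha(1-\alpha)^{k-1}$ for $k\ge1$. Its mean is $\tau=1/p$ and its variance is $\sigma^2=2\tau V$. For $a>0$, put
\[
Y_i=t_i-t_0-\tau i,\qquad M_a=\sup_{j\ge0}(Y_j-aj).
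\]
We recall Kingman's calculation \cite{Kingman}. With $T$ independent of $M_a$, the positive part of $M_a+T-\tau-a$ has the law of $M_a$. Its negative part $I$ lies in $[0,\tau+a]$. Equating first and second moments gives $\E I=a$ and
\begin{equation}\label{eq:king}
\E M_a=\frac{\sigma^2-\Var I}{2a},\qquad \Pr(M_a=0)\ge\frac{a}{\tau+a},
\end{equation}
where the last bound uses $\Pr(M_a=0)\ge\Pr(I>0)$.

\subsubsection{Upper bound}
Let $Z_j=Y_j-\tau j/2$, $\nu=\min\{j\ge1:Z_j>0\}$ and $\bar\nu=\min(\nu,w)$. The attempts of the restart policy are i.i.d. By \eqref{eq:king}, each is complete with probability
\[
\pi_w=\Pr(\nu>w)\ge\pi_\infty=\Pr(\nu=\infty)\ge1/3.
\]
Let $D$ be the duration $t_{i+w}-t_i$ of a complete attempt. Let $L'$ be the total duration of the abandoned attempts that follow it, and $L=D+L'$. All the variables $D$ and $L'$ are independent.

We stamp each packet with the start $t_i$ of its attempt and ignore successes before the $N$th transmission. Both changes increase the AoI. A complete attempt then delivers an update of age $D+2$, except for independent losses of probability at most $\varepsilon$. The losses replace $L$ in \eqref{eq:renewal} by a geometric sum, which adds at most $\varepsilon\E L/(1-\varepsilon)$. By Wald's identity, $\E L=\tau\E\bar\nu/\pi_w\in[\tau w,3\tau w]$. Thus
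\begin{equation}\label{eq:ub}
J^*(\rho)\le \E D+\frac{\E L}{2}+\frac{\Var D+\Var L'}{2\E L}+O(1).
\end{equation}
Optional stopping gives $\E Z_{\bar\nu}=-\tau\E\bar\nu/2$ and $\E Y_{\bar\nu}^2=\sigma^2\E\bar\nu$. With $\mu=\E[Z_\nu;\nu\le w]/\pi_w$, these imply
\begin{gather}
\E D+\E L/2=3\tau w/2-\mu,\label{eq:mean}\\
\Var D\le\E[Y_w^2\mid\nu>w]\le\sigma^2\E\bar\nu/\pi_w=2V\E L.\label{eq:var}
\end{gather}

It remains to estimate $\mu$ and $\Var L'$. The law of $T$ gives $\E[Z_1^2e^{\alpha (t_1-t_0)/2}]=O(1+\beta/\alpha^2)=O(V)$. Take $\theta=c/V$ with a small constant $c>0$, so that $\theta\le\alpha/2$. Taylor's formula then gives $\E e^{\theta Z_1}\le e^{-\theta\tau/4}$. By the maximal inequality for the supermartingale $e^{\theta Z_j}$,
\begin{equation}\label{eq:tail}
\Pr\Big(\sup_{j\ge n}Z_j>x\Big)\le e^{-\theta(x+\tau n/4)},\qquad n,x\ge0.
\end{equation}
On $\{\nu<\infty\}$, both $Z_\nu$ and $\nu$ therefore have exponential tails of scale $O(V)$. An abandoned attempt lasts $Z_\nu+3\tau\nu/2$ slots, and $m_j=\E[(Z_\nu+3\tau\nu/2)^j;\nu\le w]=O(V^j)$ for $j=1,2$. Hence
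\[
\E[(L')^2]=m_2/\pi_w+2m_1^2/\pi_w^2=O(V^2).
\]

Put $\zeta=e^{-\theta\tau w/4}$. By \eqref{eq:tail}, we have $\pi_w-\pi_\infty\le\zeta$, $\E[Z_\nu;w<\nu<\infty]\le\zeta/\theta$ and $\E M_{\tau/2}\le1/\theta$. Restarting the walk at $\nu$ shows that $\E[Z_\nu;\nu<\infty]=\pi_\infty\E M_{\tau/2}$. Together with \eqref{eq:king}, this gives
\[
\mu\ge\E M_{\tau/2}-6\zeta/\theta\ge2V-O(1+V^2/w).
\]
Substituting in \eqref{eq:ub}--\eqref{eq:var} proves the upper bound in \eqref{eq:two}.

\subsubsection{Lower bound}
Fix an optimal stationary policy. Put $v=w-\B-1$ and $\ell=\tau v$. Let $\mathcal F_i$ be generated by the harvests up to slot $t_i$ and all the channel randomness. Future spacings are independent of $\mathcal F_i$.

Call an index $i\ge1$ \emph{marked} if the transmitter senses in $(t_{i-1},t_i]$. Call it \emph{good} if it is marked and $i+1,\ldots,i+v$ are not. List the good indices as $i_1<i_2<\cdots$, and put $e_0=0$ and $e_k=i_k+v$. Each $e_k$ is a stopping time, and $i_{k+1}>e_k$.

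A packet sensed in $(t_{i-1},t_i]$ needs at least $w-\B$ further harvests before its $N$th transmission. If that transmission takes place, it is therefore after slot $t_{i+v}$, and $i$ is good. Define $\tilde\Delta_t=t-t_{i_k}$ for $t_{e_k}<t\le t_{e_{k+1}}$, and $\tilde\Delta_t=t$ for $t\le t_{e_1}$. Then $\Delta_t\ge\min(\tilde\Delta_t,3\ell)$, unless some packet was decoded before its $N$th transmission during the last $3\ell$ slots. Consequently,
\begin{equation}\label{eq:relax}
\E\Delta_t\ge\E\min(\tilde\Delta_t,3\ell)-9\ell^2\varepsilon,
\end{equation}
and $\ell^2\varepsilon=O(1)$.

Fix a horizon $n$, and let $K=\max\{k:e_k\le n\}$. Put $y_k=Y_{e_k}-Y_{i_k}$ and $P_k=t_{e_{k+1}}-t_{i_k}$. The function $\Psi(z)=\int_{2\ell}^z(\min(s,3\ell)-2\ell)\,ds$ satisfies
\[
\tfrac12\min\{(z-2\ell)^2,\ell^2\}\le\Psi(z)\le\tfrac12(z-2\ell)^2.
\]
In the $k$th interval, $\tilde\Delta_t$ runs from $\ell+y_k+1$ to $P_k$. Comparing sums with integrals gives
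\begin{align}
\sum_{t=1}^{t_n}\min(\tilde\Delta_t,3\ell)\ge{}&2\ell t_n-2\ell^2+\sum_{k<K}\Psi(P_k)\nonumber\\
&-\frac12\sum_{k\le K}(\ell-y_k)^2.\label{eq:area}
\end{align}

Cut $[0,n]$ at all marked indices and at all $e_k$. The successive cuts are stopping times, and each $[i_k,e_k]$ with $k\le K$ is one of the pieces. Orthogonality of martingale increments gives
\begin{equation}\label{eq:square}
\E\sum_{k\le K}y_k^2\le\sigma^2n.
\end{equation}
The intervals $[i_k,e_k]$ leave $K+1$ gaps in $[0,n]$, of total length $n-vK$. Gap $k$ starts at $e_k$. The increment of $Y$ over it is at most $a$ times its length, plus a copy of $M_a$ that is independent of $\mathcal F_{e_k}$. Since $\E Y_n=0$, \eqref{eq:king} yields
\begin{equation}\label{eq:linear}
-\E\sum_{k\le K}y_k\le(\E K+1)\frac{\sigma^2}{2a}+a(n-v\E K).
\end{equation}

Let $n\to\infty$ along a subsequence on which $v\E K/n\to x\in[0,1]$. Along it, define
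\[
\Pi=\liminf\frac{1}{\tau n}\E\sum_{k<K}\Psi(P_k)\ge0.
\]
The summands on the left of \eqref{eq:area} are bounded and $\E|t_n-\tau n|=o(n)$. Thus \eqref{eq:relax}--\eqref{eq:linear} give, for every $a>0$,
\begin{align}
J^*(\rho)\ge{}&\frac{3\ell}{2}+(1-x)\ell\Big(\frac12-\frac a\tau\Big)\nonumber\\
&-V\Big(1+\frac\tau a\Big)+\Pi-O(1).\label{eq:master}
\end{align}
Since $\ell=w/p-O(1)$, the choice $a=\tau/2$ proves the lower bound in \eqref{eq:two}.

\subsubsection{The exact slope}
Let $N\to\infty$ with $\rho\le\rho_0$. The upper bound in \eqref{eq:exact} follows from \eqref{eq:two}. If $(1-x)\ell\ge16V$, the lower bound follows from \eqref{eq:master} with $a=\tau/4$. We may therefore assume that $(1-x)v$ is bounded. By \eqref{eq:master} with $a=\tau/2$, it suffices to show that $\Pi\ge2V-o(1)$.

Call a gap long if its length exceeds $v^{1/4}$. If neither gap next to $[i_k,e_k]$ is long and $k<K$, then $|P_k-2\ell|\ge\xi_k$, where
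\[
\xi_k=\min_{0\le j,j'\le2v^{1/4}}\big|t_{e_{k-1}+2v+j'}-t_{e_{k-1}+j}-2\ell\big|.
\]
Given $\mathcal F_{e_{k-1}}$, this variable has the law of $\xi_1$. At most $2+2(n-vK)v^{-1/4}$ of the indices $k\le K+1$ fail the stated conditions. For fixed $A>0$ and large $v$, it follows that
\[
\Pi\ge\frac{x}{2\tau}\E\min(\xi_1^2/v,A)-\frac{A}{\tau}(1-x)v^{3/4}.
\]
The last term tends to zero, and $x\to1$. Also $\xi_1$ differs from $|Y_{2v}|$ by $O(v^{1/4})$ in mean. By the central limit theorem, $\xi_1/\sqrt v$ converges in law to the absolute value of a centered normal variable of variance $2\sigma^2$. The convergence is uniform in $\rho\le\rho_0$, since $\E T^3$ is bounded and $\sigma^2$ is bounded away from zero there. Letting $A\to\infty$ gives $\Pi\ge\sigma^2/\tau-o(1)=2V-o(1)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:best}}\label{app:cor}

By \eqref{eq:two}, $J^*(0)=3w/(2p)+O(1)$. Choosing $\rho$ with $V=w/(2C)$ gives $J^*(\rho)\le3w/(2p)-w/(4C)+C$. Hence $\eta=p/(12C)$ works for large $N$. Conversely, by the lower bound in \eqref{eq:two}, such a gain requires $V$ to be at least a constant times $w$. This gives $1-\rho\le c_2/N$.

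For the other direction, the $s$ slots before a given slot supply no energy with probability at least $(1-p)(1-\alpha)^s$. They then contain at most $\B<N$ transmissions. With conditional probability at least $(1-\varepsilon)^{\B}\ge1/2$, no update is both sensed and decoded in these slots. Therefore
\[
J^*(\rho)\ge\frac{1-p}{2}\sum_{s<\D}(1-\alpha)^s\ge\frac{1-p}{4}\min\Big(\D,\frac1\alpha\Big).
\]
If $1/\alpha\ge8w/(p(1-p))$, this is at least $2w/p>J^*(0)$. This gives $1-\rho\ge c_1/N$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

Let $X$ be the number of transmissions needed to decode a packet, so $\Pr(X>k)=\prod_{r<k}g(r)$. Let $W=\Es+\Et X$, $\bar F(y)=\Pr(W>y)$, and
\begin{gather*}
m=\E W,\qquad d=\E\min(W,\B),\qquad z=p\D,\\
Q(y)=\frac1m\int_y^\infty\bar F(s)\,ds.
\end{gather*}
We have $\bar F(y)=\Pr(X>k(y))$, where $k(y)=\lfloor(y-\Es)^+/\Et\rfloor$ is superadditive. Since $g$ is non-increasing, $\bar F(x+y)\le\bar F(x)\bar F(y)$. This is the new-better-than-used property of reliability theory \cite{Barlow}. Integrating it over $x$ gives
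\begin{equation}\label{eq:nbu}
Q(y)\le\bar F(y),\qquad Q(y)-Q(y+\B)\le \frac{d\bar F(y)}{m}.
\end{equation}
The function $Q$ is convex, with $Q(0)=1$ and $-1/m\le Q'\le-Q/m$. Hence $(1-y/m)^+\le Q(y)\le e^{-y/m}$.

\subsubsection{A lower bound for every process}
Define the convex non-increasing function
\[
\Phi(y)=\max\{1-y/m,\ Q(\B+y)\}.
\]
We show that, for each integer $0\le s<\D$, the lower time average of $\Pr(\Delta_t>s)$ is at least $\Phi(ps)$.

Fix a horizon $T$. When a packet is sensed, condition on the past, the entire EH sequence and the policy's randomization. This fixes the energy $y$ that would be spent on the packet before $T$ if all its transmissions failed. The packet is decoded with probability $1-\bar F(y)$. Its expected cost is $\E\min(W,y)=m(1-Q(y))\ge m(1-\bar F(y))$. Hence the expected number of deliveries before $T$ is at most $pT/m+o(T)$. Each delivery makes $\Delta_t\le s$ for at most $s$ slots. This gives the bound $1-ps/m$.

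Next, let $a_t$ be the harvest in the $s$ slots before $t$. Packets sensed in these slots are transmitted at most $k(\B+a_t)$ times in total before $t$. Given the EH sequence and the past, the $j$th of these transmissions fails with probability at least $g(j-1)$. Thus, for $t>s$,
\[
\Pr(\Delta_t>s)\ge\E\bar F(\B+a_t)\ge\E Q(\B+a_t).
\]
Averaging over $t$, Jensen's inequality and \eqref{eq:rate} give the bound $Q(\B+ps)$.

We now sum over $s$. The trapezoid rule overestimates the integral of a convex function, so
\begin{equation}\label{eq:lb}
pJ(\mathbf E)\ge\int_0^z\Phi+\frac p2\big(1-\Phi(z)\big).
\end{equation}
If $z\le m$, then $J(\mathbf E)\ge\D/2\ge J^*(0)/2$. Assume from now on that $z>m$. Then $pJ(\mathbf E)\ge m/2$ and $\Phi(z)\le e^{-1}<2/3$.

Put $h(y)=Q(y)-(1-y/m)^+\ge0$ and $y_0=m\sqrt{2/3}$. On $[0,m]$, the function $h$ is convex and $h(0)=0$. Therefore $\int_0^{y_0}h\le\frac23\int_0^mh$, that is, $3\int_{y_0}^mh\ge\int_0^mh$. By \eqref{eq:nbu}, the non-negative function $\Phi(y)-(1-y/m)^+$ is at least $h(y)-d\bar F(y)/m$. Integrate this bound with weight $3$ on $[y_0,m]$ and weight $1$ on $[m,z]$ to obtain
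\[
3\int_0^z\Phi-\frac{3m}{2}\ge\int_0^zh-d\,[3Q(y_0)-2Q(m)].
\]
By convexity, the bracket is at most $Q(3y_0-2m)\le e^{2-\sqrt6}<2/3$. Since $\int_0^zh=\int_0^zQ-m/2$, \eqref{eq:lb} gives
\begin{equation}\label{eq:lb3}
3pJ(\mathbf E)\ge m+\int_0^zQ-\frac{2d}{3}+\frac p2.
\end{equation}

\subsubsection{Two policies for memoryless EH}
Let $J_1$ be the optimal AoI when $E_t\equiv1$. A transmitter with this supply can simulate $\mathbf E$, so $J_1\le J(\mathbf E)$.

The first policy runs an optimal policy for $E_t\equiv1$ in the harvesting slots $t_0<t_1<\cdots$, and idles otherwise. Let $\delta_n$ be the capped AoI of the simulated system at its $n$th step. It is independent of the spacings, which are geometric with mean $1/p$. For $n\ge\D$ and $t_{n-1}<t\le t_n$, we have $\Delta_t\le t-t_{n-\delta_n}$. The sum of these bounds over the interval has expectation $\E\delta_n/p^2$. Therefore
\begin{equation}\label{eq:slow}
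J^*(0)\le J_1/p.
\end{equation}

The second policy senses when the battery is full and no packet is pending. It then retransmits as early as possible until it receives an ACK. The battery never overflows, since the policy never idles with a full battery. Count time from a sensing slot, and let $\Gamma_i$ be the first slot by whose start $i$ more units have been harvested, with $\Gamma_0=0$. By induction, the $j$th transmission is in slot $\max\{j-1,\Gamma_{(\Es+j\Et-\B)^+}\}$. With $\kappa=(W-\B)^+\le W-1$, the age at delivery is
\[
D=\max(X,1+\Gamma_\kappa)\le W+\Gamma_\kappa-\kappa\le\Gamma_W.
\]
The next update is thus sensed in slot $L=\Gamma_W$, and the cycles are i.i.d. They satisfy $\E L=m/p$ and $p\E D\le m-(1-p)d$.

Apply \eqref{eq:renewal} with $\varphi(j)=\min(j,\D)$. This gives
\[
J^*(0)\le\E D-1+\frac pm\,\E\sum_{j=1}^{\Gamma_W}\varphi(j).
\]
A geometric spacing $T$ satisfies $\Pr(T\ge j)=\Pr(T=j)/p$. Hence the sum of $\varphi(j)$ over $\Gamma_{i-1}<j\le\Gamma_i$ has mean $\E\varphi(\Gamma_i)/p\le\min(i,z)/p^2$. Moreover, $W$ is independent of $(\Gamma_i)$, and
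\[
\frac1m\sum_{i\ge1}\Pr(W\ge i)\min(i,z)\le\frac12+\int_0^zQ,
\]
because $\min(i,z)\le\frac12+\int_{i-1}^i\min(y,z)\,dy$. We conclude that
\begin{equation}\label{eq:fill}
pJ^*(0)\le m+\int_0^zQ-(1-p)d+\frac12-p.
\end{equation}

\subsubsection{Comparison}
If $p\ge1/3$, then \eqref{eq:three} follows from \eqref{eq:slow}. If $p<1/3$ and $d\ge3/2$, then \eqref{eq:lb3} and \eqref{eq:fill} give
\[
3pJ(\mathbf E)-pJ^*(0)\ge\Big(\frac13-p\Big)\Big(d-\frac32\Big)\ge0.
\]
Finally, suppose that $d<3/2$. Since $\B\ge2$, we have $d\ge1+\Pr(W\ge2)$. This forces $\Es=0$, $\Et=1$ and $g(0)<1/2$. Sensing in every slot gives
\[
J_1\le\frac{1}{1-g(0)}\le\frac43\big(1+g(0)\big)\le\frac{4m}{3}.
\]
By \eqref{eq:slow}, $J^*(0)\le4m/(3p)\le\frac83J(\mathbf E)$. This proves \eqref{eq:three}.

\subsubsection{Tightness}
Under $\mathbf E_N$, use each burst of $w$ units for one packet, spending the energy as it arrives. Stamp the packet with the first slot of its burst. It is available at age $w+1$, except for independent losses of probability at most $\varepsilon$. By \eqref{eq:renewal}, this causal policy has average AoI at most $w+w/(2p)+O(1)$. Theorem~\ref{thm:harq} gives $J^*(0)\ge3w/(2p)-O(1)$, and \eqref{eq:tight} follows. Its right side tends to $3$ as $p\to0$.\hfill$\square$

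\begin{thebibliography}{99}
\bibitem{Bacinoglu} B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' arXiv:1905.06679, 2019.
\bibitem{Arafa} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020.
\bibitem{Sombabu} B.~Sombabu and S.~Moharir, ``Age-of-information aware scheduling under Markovian energy arrivals,'' in \emph{Proc. SPCOM}, 2020.
\bibitem{CGG} E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``Learning to minimize age of information over an unreliable channel with energy harvesting,'' arXiv:2106.16037, 2021.
\bibitem{CGG19} E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``Reinforcement learning to minimize age of information with an energy harvesting sensor with HARQ and sensing cost,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2019.
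\bibitem{Ross} S.~M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~15, 1978.
\bibitem{Heyman} D.~P. Heyman, ``On Ross's conjectures about queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~19, 1982.
\bibitem{Chang} C.-S. Chang, X.~Chao, and M.~Pinedo, ``Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~23, 1991.
\bibitem{Yates} R.~D. Yates, E.~Najm, E.~Soljanin, and J.~Zhong, ``Timely updates over an erasure channel,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{Feng} S.~Feng and J.~Yang, ``Age-optimal transmission of rateless codes in an erasure channel,'' in \emph{Proc. IEEE ICC}, 2019.
\bibitem{Baknina} A.~Baknina and S.~Ulukus, ``Coded status updates in an energy harvesting erasure channel,'' arXiv:1802.00431, 2018.
\bibitem{Banerjee} S.~Banerjee and S.~Ulukus, ``Information freshness with energy harvesting and rateless coding,'' arXiv:2612.49052.
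\bibitem{Talak} R.~Talak and E.~Modiano, ``Age-delay tradeoffs in queueing systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~3, 2021.
\bibitem{Li} A.~Li, Y.~\.Ince, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
\bibitem{Kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.
\bibitem{Barlow} R.~E. Barlow and F.~Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\end{thebibliography}

\end{document}
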